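# Means and pairwise kernel spectra determine almost every finite-state continuous-time Bayesian network

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Cross-Spectral Density (KCSD) operators describe coupled time series through two variables at a time, so they seem unable to resolve interactions among three or more. We show that, for a large class of Markov networks, they generically determine the whole process. Consider $n\ge2$ fully observed finite-valued processes that are jointly Markov in continuous time and never jump simultaneously. Their jump rates may depend on the joint state in any way. For every sampling interval and Lebesgue-almost every choice of rates, the mean elements and the auto- and cross-KCSD operators of the stationary sampled series determine all the rates. Uniqueness is global within this class and does not require weak coupling. With $N$ joint states, lags up to $2N-3$ suffice. In general, neither the exceptional null set nor the exclusion of simultaneous jumps can be removed. Networks with exactly missing edges form a null set and are not covered.

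## 1 Introduction

A central aim in the study of coupled time series is to recover the rule by which the components drive one another. Many statistics used for this purpose involve two components and two instants: cross-correlograms, coherence, and generalized or copula spectra [9, 12]. The KCSD operator, introduced in [3] and analyzed by Besserve, Logothetis and Schölkopf [4], subsumes them. With characteristic kernels, and together with the mean elements, it encodes the joint law of every pair $(X_i(t),X_j(t'))$. The authors of [4] use it to test independence, invoking faithfulness to pass from pairs to whole trajectories, and they propose comparing couplings through their KCSDs. This leaves a basic question open: can two different systems have the same KCSD?

Without structural assumptions they can, since even a flat spectrum can hide very complex dynamics [15]. Positive answers are known for models with a linear structure, where spectral factorization applies. These include Hawkes processes [2] and linear-response descriptions of neural networks [17, 18]. For non-linear finite-state models, generic identifiability is known from the joint laws of blocks of three or more observations [1, 13]. The rates of a sampled jump process are generically identified from its full transition matrix under suitable restrictions [5]. These non-linear results use more than pairwise information.

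We prove that pairwise information is enough for almost every fully observed, finite-state continuous-time Bayesian network [14, 16]. No form is imposed on the interactions. For $n$ binary units, the means and the ordinary auto- and cross-spectra generically determine all $n2^n$ rates. To our knowledge, no global uniqueness theorem from pairwise statistics was available for unrestricted interactions.

The main difficulty is to exclude a distant network with the same spectra, which a Jacobian computation cannot do. We use the fact that two generic preimages of a point share a tangent space, an idea borrowed from rigidity theory [8] and tensor identifiability [7]. Changing the holding time of one state of the competing network gives a tangent vector of rank one. Near an uncoupled network, these vectors force the competitor to lie close to the true network, and then to equal it. Algebraicity extends the conclusion to almost every network. Section 3 gives the argument, and section 4 describes the limits of the result.

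## 2 Background and notations

**Networks of jump processes**

Let $\mathcal X_1,\dots,\mathcal X_n$ be finite sets of arbitrary objects, with $n\ge2$ and $N_i=|\mathcal X_i|\ge2$. Put
$$\mathcal X=\prod_i\mathcal X_i,\qquad N=|\mathcal X|,\qquad r=\sum_i(N_i-1),\qquad d=Nr.$$
A *network* is a Markov jump process $X(t)$ on $\mathcal X$ in which, from state $x$, node $i$ alone jumps to $y\ne x_i$ at rate $\theta_i(y|x)\ge0$. There are $d$ rates. The negative of the generator is
$$(Kf)(x)=\sum_i\sum_{y\ne x_i}\theta_i(y|x)\big(f(x)-f(x^{i\to y})\big).\tag{1}$$
Since only one node moves at a time,
$$K(fg)=fKg+gKf\quad\text{if $f$ and $g$ depend on disjoint sets of nodes.}\tag{2}$$

**Kernel Cross-Spectral Density operator**

We sample a stationary network at interval $\Delta>0$ and equip each $\mathcal X_i$ with a characteristic kernel. As in [4], $\boldsymbol\mu_i$ denotes the mean element and $\mathbf C_{ij}(l)$ the cross-covariance operator at lag $l\Delta$. The KCSD $\mathbf S_{ij}(\nu)$ is the Fourier series with coefficients $\mathbf C_{ij}(l)$. The case $i=j$ is included.

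We express these objects in fixed coordinates. For each node, choose a positive probability $\pi_i^0$ and a real orthonormal basis of $L^2(\pi_i^0)$ consisting of $1$ and *features* $\chi_p$, $p\in P_i$, such that
$$\chi_p\text{ has no zero},\qquad \mathbb E_{\pi_i^0}\chi_p^3\ne0.\tag{3}$$
To obtain (3), give some symbol a probability other than $1/2$. Its centered indicator has nonzero third moment, so almost every orthonormal basis of the centered functions works.

Let $P$ be the disjoint union of the $P_i$, so $|P|=r$, and let $\chi=(\chi_p)_{p\in P}$. The features of a node span its functions modulo constants. Hence $\theta\mapsto(K\chi_p)_{p\in P}$ is a linear bijection from $\mathbb C^d$ onto $(\mathbb C^{\mathcal X})^r$.

On a finite set, the RKHS of a characteristic kernel and the constants span all functions. The $\boldsymbol\mu_i$ and $\mathbf C_{ij}(l)$ therefore carry the same information as
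$$m=\mathbb E\chi(X(0))\quad\text{and}\quad M(l\Delta),\qquad M(t)_{pq}=\operatorname{Cov}\big[\chi_p(X(0)),\chi_q(X(t))\big].$$

**Poles and residues**

We now allow complex rates in (1). Let $U_0\subset\mathbb C^d$ be the Zariski-open set where $0$ is an algebraically simple eigenvalue of $K$. On $U_0$, the left null vector $\pi$ with sum one is a regular function of $\theta$. Write $\langle f,g\rangle_\pi=\sum_x\pi(x)f(x)g(x)$, without conjugation, and $m=\langle1,\chi\rangle_\pi$. Define
$$\Phi(\theta)=(m,M_0,\dots,M_{2N-3}),\qquad (M_l)_{pq}=\langle\chi_p-m_p,\,K^l(\chi_q-m_q)\rangle_\pi .$$
For an actual network, $M_l=(-1)^lM^{(l)}(0+)$.

Suppose that all eigenvalues of $K$ are simple and that $\pi$ has no zero entry. Let $K^*$ be the adjoint of $K$ for $\langle\cdot,\cdot\rangle_\pi$. For the $N-1$ nonzero eigenvalues $\lambda_\alpha$, take eigenfunctions $\phi_\alpha$ of $K$ and $\psi_\alpha$ of $K^*$ with $\langle\psi_\alpha,\phi_\alpha\rangle_\pi=1$. Define $u_\alpha,v_\alpha\in\mathbb C^r$ and the residues $R_\alpha$ by
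$$\chi-m=\sum_\alpha v_\alpha\phi_\alpha=\sum_\alpha u_\alpha\psi_\alpha,\qquad R_\alpha=u_\alpha v_\alpha^\top .\tag{4}$$
Then $M(t)=\sum_\alpha e^{-t\lambda_\alpha}R_\alpha$ and $M_l=\sum_\alpha\lambda_\alpha^lR_\alpha$. Let $U$ be the set of such $\theta$ for which every $R_\alpha\neq0$. This set is Zariski-open, because the last condition says that the block Hankel matrix $(M_{k+l})_{0\le k,l\le N-2}$ has rank $N-1$.

Labeling the eigenvalues locally gives an analytic map $\Gamma(\theta)=(m,(\lambda_\alpha,R_\alpha)_\alpha)$. By the Vandermonde determinant, two points of $U$ with the same $\Phi$ have the same $\Gamma$ after relabeling. By the confluent Vandermonde determinant, the map sending $\Gamma$ to $\Phi$ has an injective differential at such points.

We use three standard facts [11].

- Regular maps send constructible sets to constructible sets.
- A constructible subset of $\mathbb C^d$ either contains a nonempty Zariski-open set or lies in a proper algebraic subset. In the second case its real points are Lebesgue-null.
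- A generically injective regular map of complex varieties is birational onto the closure of its image.

## 3 Identifiability properties of KCSD

**Determining a network from its KCSD**

**Theorem 1.** *Fix $n\ge2$, the finite sets $\mathcal X_i$, characteristic kernels and $\Delta>0$. For Lebesgue-almost every $\theta\in(0,\infty)^d$ the following holds. Suppose a stationary network on $\mathcal X$ with rates $\theta'\in[0,\infty)^d$ has the same mean elements as $\theta$, and the same operators $\mathbf C_{ij}(l)$ for all $i,j$ and $0\le l\le2N-3$. Then $\theta'=\theta$. In particular, the mean elements and KCSD operators determine the law of the process among all networks on $\mathcal X$.*

Theorem 1 rests on an algebraic statement.

**Theorem 2.** *There is a nonempty Zariski-open set $W\subset U$ such that, for each $\theta\in W$, the differential $d\Phi(\theta)$ is injective and $\theta$ is the only point of $U_0$ with value $\Phi(\theta)$. Each rate is therefore a rational function of $\Phi(\theta)$ for generic $\theta$.*

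The following consequence is proved in the supplementary information.

**Corollary 3.** *Let $D(\theta)=(m,M(0),\dots,M((2N-3)\Delta))$, and let $\hat D_T$ be its empirical version from $T$ consecutive samples. Let $\hat\theta_T$ minimize $\|D(\cdot)-\hat D_T\|$ over a compact set $\Theta\subset(0,\infty)^d$. For almost every true $\theta\in\Theta$, $\hat\theta_T\to\theta$ almost surely and $\hat\theta_T-\theta=O_P(T^{-1/2})$.*

**Expansion around an uncoupled network**

A *pattern* is a set $\alpha\subset P$ with at most one feature from each node. It is *composite* if $|\alpha|\ge2$. A feature $q$ is *foreign* to $\alpha$ if $\alpha$ contains no feature from the node of $q$. We write $p$ for $\{p\}$, and $\alpha\pm p$ for adding or removing $p$. The $N$ products $\chi_\alpha=\prod_{p\in\alpha}\chi_p$ form an orthonormal basis for $\pi^0=\bigotimes_i\pi_i^0$.

Fix numbers $\kappa_p>0$ that are linearly independent over $\mathbb Q$, and put $\kappa_\alpha=\sum_{p\in\alpha}\kappa_p$. The operator $K^0\chi_\alpha=\kappa_\alpha\chi_\alpha$ is a sum of single-node operators that annihilate constants. It thus has the form (1) with real rates $\theta^0$, whose signs play no role. Its eigenvalues are simple. Near $\theta^0$ we index the nonzero eigenvalues by nonempty patterns, and choose $\phi_\alpha,\psi_\alpha$ analytic in $\theta$ and equal to $\chi_\alpha$ at $\theta^0$. At $\theta^0$ we have $m=0$ and $u_p=v_p=e_p$, the $p$-th unit vector, while $u_\alpha=v_\alpha=0$ for composite $\alpha$.

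Let $\delta$ denote differentiation at $\theta^0$ in a direction $\eta\in\mathbb C^d$. Write
$$\delta K\,\chi_p=\sum_\alpha\eta_{\alpha,p}\chi_\alpha,\qquad \delta K^*\chi_p=\sum_\alpha\eta^*_{\alpha,p}\chi_\alpha,\qquad \delta\pi=\rho\,\pi^0,\quad\rho=\sum_{\gamma\ne\emptyset}\rho_\gamma\chi_\gamma .$$
The $\eta_{\alpha,p}$ are linear coordinates on $\mathbb C^d$, and $\eta^*$ and $\rho$ are linear functions of them.

**Lemma 4.** *[First-order relations] We have $\delta m_p=-\eta_{\emptyset,p}/\kappa_p$ and $\delta\lambda_p=\eta_{p,p}$. For $\alpha\notin\{\emptyset,p\}$,*
$$\delta v_{\alpha,p}=\frac{\eta_{\alpha,p}}{\kappa_\alpha-\kappa_p},\qquad \delta u_{\alpha,p}=\frac{\eta^*_{\alpha,p}}{\kappa_\alpha-\kappa_p}.\tag{5}$$
*There are numbers $J_{\gamma,p}$, $p\in\gamma$, such that*
$$\eta_{\gamma-p,p}=J_{\gamma,p}-\kappa_p\rho_\gamma,\qquad \eta^*_{\gamma-p,p}=-J_{\gamma,p}-\kappa_p\rho_\gamma,\qquad\sum_{p\in\gamma}J_{\gamma,p}=0.\tag{6}$$
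*If $p,q\in P_i$ are foreign to $\beta$, and $Q_{pqo}=\mathbb E_{\pi^0}[\chi_p\chi_q\chi_o]$, then*
$$\eta_{\beta+p,q}-\eta^*_{\beta+q,p}=(\kappa_p-\kappa_q)\langle\rho,\chi_\beta\chi_p\chi_q\rangle_{\pi^0}+\sum_{o\in P_i}Q_{pqo}J_{\beta+o,o}.\tag{7}$$

The proof is in the supplementary information. Composite residues are of second order in the coupling, so we rescale the data. Evaluating at $\theta^0+\varepsilon h$, set
$$G_\varepsilon(h)=\Big(\frac m\varepsilon,\ \Big(\frac{\lambda_p-\kappa_p}\varepsilon,\ \frac{R_p-e_pe_p^\top}\varepsilon\Big)_{p\in P},\ \Big(\frac{R_\alpha}{\varepsilon^2}\Big)_{|\alpha|\ge2}\Big).$$
This extends analytically in $(\varepsilon,h)$ to $\varepsilon=0$, with
$$G_0(h)=\big(L(h),(\delta u_\alpha\,\delta v_\alpha^\top)_{|\alpha|\ge2}\big),\qquad L(h)=(\delta m,(\delta\lambda_p,\delta R_p)_p),$$
where the derivatives are taken in direction $h$. By Lemma 4, the linear part $L(\eta)$ determines $\eta_{\alpha,p}$ for $|\alpha|\le1$, and $\eta^*_{q,p}$ for $q\ne p$.

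Call $\xi\in\mathbb C^d$ *diagonal* if $\xi_{\alpha,p}\neq0$ exactly when $\alpha$ is composite and $p\in\alpha$. For composite $\alpha$, put $w_\alpha=(\xi_{\alpha,p}/(\kappa_\alpha-\kappa_p))_{p\in P}$. We will use repeatedly that, for a vector $w\ne0$,
$$y\,w^\top+w\,y'^\top=0\iff y'=gw=-y\ \text{ for some scalar }g.\tag{8}$$

**Lemma 5.** *(i) Suppose that $\eta_{\alpha,q}\,\eta^*_{\alpha,q}=0$ whenever $q$ is foreign to $\alpha$. Then both factors always vanish, and $\eta_{\beta+p,q}=\eta^*_{\beta+q,p}$ for all $p,q$ in the same node and foreign to $\beta$.*

*(ii) In a diagonal direction $\xi$, $\delta u_\alpha=\delta v_\alpha=w_\alpha$ for composite $\alpha$. The differential*
$$dG_0(\xi)\,\eta=\big(L(\eta),\ (\delta u_\alpha\,w_\alpha^\top+w_\alpha\,\delta v_\alpha^\top)_{|\alpha|\ge2}\big),\tag{9}$$
*with derivatives taken in direction $\eta$, is injective.*

*Proof.* (i) By (6), $J_{\gamma,p}=\pm\kappa_p\rho_\gamma$ for each $p\in\gamma$. These numbers sum to zero, while no signed sum of distinct $\kappa_p$ vanishes. Hence $\rho=0$ and $J=0$, and (6) and (7) give the claims.

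(ii) Part (i) gives $\xi^*=\xi$, so (5) yields the first claim and (9). Let $\eta$ lie in the kernel. By (8), $\eta_{\alpha,p}=g_\alpha\xi_{\alpha,p}=-\eta^*_{\alpha,p}$ for composite $\alpha$, and $\eta_{\alpha,p}=0$ for $|\alpha|\le1$. Part (i) applies and gives $\eta_{\alpha,p}=\eta^*_{\alpha,p}$ for $p\in\alpha$. Thus $g_\alpha=0$ and $\eta=0$. $\square$

Let $\mathbb F_0$ be the countable field generated by the $\kappa_p$ and the values of the $\pi_i^0$ and $\chi_p$. From now on, $\xi$ is a fixed diagonal direction whose nonzero entries are algebraically independent over $\mathbb F_0$.

**Networks with the same spectra**

Call $\theta'\in U_0$ a *twin* of $\theta$ if $\Phi(\theta')=\Phi(\theta)$.

**Lemma 6.** *There is a nonempty Zariski-open set $U_1\subset U$ with the following property. If $\theta\in U_1$ and $\theta'$ is a twin, then $\theta'\in U_1$. With matching labels, $d\Gamma(\theta)$ and $d\Gamma(\theta')$ are injective and have the same image.*

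*Proof.* By Lemma 5(ii), for small $\varepsilon\ne0$ the point $\theta^0+\varepsilon\xi$ lies in $U$ and $d\Phi$ is injective there. The Zariski closure $Y$ of $\Phi(U_0)$ is therefore irreducible of dimension $d$.

Let $Z\subset U_0$ be the proper closed set where $\theta\notin U$, or $d\Phi$ is not injective, or $\Phi(\theta)$ is a singular point of $Y$. The closure $\overline{\Phi(Z)}$ has dimension less than $d$. Take $U_1=U_0\setminus\Phi^{-1}(\overline{\Phi(Z)})$. At $\theta\in U_1$ and at any twin, the image of $d\Phi$ is the tangent space of $Y$ at $\Phi(\theta)$. The claim for $\Gamma$ follows because the map from $\Gamma$ to $\Phi$ has an injective differential. $\square$

The next lemma, proved in the supplementary information, gives the tangent vectors obtained by changing one holding time.

**Lemma 7.** *[Changing a holding time] Let $\theta\in U$ and $s\in\mathcal X$. Put $a_\alpha=\psi_\alpha(s)$, $b_\alpha=\phi_\alpha(s)$ and*
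$$\mathbf a(z)=\sum_\alpha\frac{\lambda_\alpha a_\alpha u_\alpha}{z+\lambda_\alpha},\qquad\mathbf b(z)=\sum_\alpha\frac{\lambda_\alpha b_\alpha v_\alpha}{z+\lambda_\alpha}.$$
*Then $\mathbf a(0)=\mathbf b(0)=\chi(s)-m$. The image of $d\Gamma(\theta)$ contains the vector*
$$\begin{aligned}\dot m&=\chi(s)-m,\qquad\dot\lambda_\alpha=-\lambda_\alpha a_\alpha b_\alpha,\\ \dot R_\alpha&=a_\alpha u_\alpha\,\mathbf b^{[\alpha]}(-\lambda_\alpha)^\top+b_\alpha\,\mathbf a^{[\alpha]}(-\lambda_\alpha)\,v_\alpha^\top+(a_\alpha b_\alpha-1)R_\alpha ,\end{aligned}\tag{10}$$
*where the superscript $[\alpha]$ means that the term $\alpha$ is omitted from the sum.*

**Excluding distant twins**

We will show that a distant twin would produce a nonzero solution of the following interpolation problem. Here and below, a product is read as zero when its coefficient $A_\alpha$ or $B_\alpha$ is zero.

**Lemma 8.** *[An overdetermined interpolation problem] Fix $s\in\mathcal X$. Let $a_0,b_0,\mu$ and $A_\alpha,B_\alpha$ ($\alpha$ composite) be complex numbers with $A_\alpha B_\alpha=0$. For $p\in P$ put*
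$$F_p(z)=\frac{a_0\kappa_p\chi_p(s)}z+\mu\sum_\alpha\frac{A_\alpha\xi_{\alpha,p}}{z+\kappa_\alpha},\qquad H_p(z)=\frac{b_0\kappa_p\chi_p(s)}z+\mu\sum_\alpha\frac{B_\alpha\xi_{\alpha,p}}{z+\kappa_\alpha}.\tag{11}$$
*Assume that neither of the vector functions $F,H$ is identically zero, and that for composite patterns:*

*(a) $A_\alpha H_q(-\kappa_\alpha)=B_\alpha F_q(-\kappa_\alpha)=0$ if $q$ is foreign to $\alpha$;*

*(b) $(A_\alpha H_p(-\kappa_\alpha))_{p\in\alpha}$ and $(B_\alpha F_p(-\kappa_\alpha))_{p\in\alpha}$ are multiples of $(\xi_{\alpha,p})_{p\in\alpha}$;*

*(c) $\kappa_\alpha A_\alpha H_q(-\kappa_\alpha)=\kappa_{\alpha'}B_{\alpha'}F_p(-\kappa_{\alpha'})$ if $\alpha=\beta+p$ and $\alpha'=\beta+q$, with $p\ne q$ in the same node.*

*Then all $A_\alpha$ and $B_\alpha$ vanish.*

The proof counts transcendence degrees and is in the supplementary information.

**Proposition 9.** *Consider a sequence $\theta=\theta^0+\varepsilon h\in U_1$ with $\varepsilon\downarrow0$ and $h\to\xi$, and a sequence of twins $\theta'$. Then $\theta'=\theta^0+O(\varepsilon)$.*

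*Proof.* The twins have the same nonzero rank-one residues. We can therefore scale the eigenfunctions $\phi'_\alpha,\psi'_\alpha$ of $\theta'$ so that its vectors $u_\alpha,v_\alpha$ equal those of $\theta$. Thus $m=O(\varepsilon)$, $\lambda_\alpha=\kappa_\alpha+O(\varepsilon)$, and
$$u_p,v_p=e_p+O(\varepsilon),\qquad u_\alpha,v_\alpha=\varepsilon(w_\alpha+o(1))\quad(|\alpha|\ge2).$$
Fix $s$ and apply Lemma 7 at $\theta'$, so that $a_\alpha=\psi'_\alpha(s)$ and $b_\alpha=\phi'_\alpha(s)$. Define
$$\|a\|=\max\Big(\max_p|a_p|,\ \varepsilon\max_{|\alpha|\ge2}|a_\alpha|\Big),$$
define $\|b\|$ likewise, and put
$$\omega=\max_{|\alpha|\ge2}\max\big(|a_\alpha|\,\|b\|,\ |b_\alpha|\,\|a\|\big).$$
The largest residue of $\mathbf a$ has size comparable to $\|a\|$, and similarly for $\mathbf b$. Both norms are bounded away from zero, since $\mathbf a(0)=\mathbf b(0)\to\chi(s)\ne0$.

We claim that $\omega=O(\|a\|\|b\|)$. Suppose instead that $\|a\|\|b\|/\omega\to0$ along a subsequence.

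*Step 1: transferring the tangent vector.* By Lemma 6, the vector (10) equals $d\Gamma(\theta)\tilde\eta$ for some $\tilde\eta$. Then
$$dG_\varepsilon(h)\tilde\eta=\big(\dot m,(\dot\lambda_p,\dot R_p)_p,(\dot R_\alpha/\varepsilon)_{|\alpha|\ge2}\big).$$
By (10), the components $\dot m,\dot\lambda_p,\dot R_p$ are $O(\|a\|\|b\|)$. For composite $\alpha$ we have $\dot R_\alpha/\varepsilon=O(\omega+\varepsilon|a_\alpha b_\alpha|)$. Also $a_\alpha b_\alpha=-\dot\lambda_\alpha/\lambda_\alpha=O(|\tilde\eta|)$, because $\lambda_\alpha$ is analytic near $\theta^0$. Since $dG_\varepsilon(h)$ converges to the injective map $dG_0(\xi)$, we get $|\tilde\eta|=O(\omega+\varepsilon|\tilde\eta|)$. Hence
$$\tilde\eta=O(\omega),\qquad a_\alpha b_\alpha=O(\omega).\tag{12}$$

*Step 2: passing to the limit.* Along a further subsequence, with $\alpha$ composite,
$$\frac{\tilde\eta}\omega\to\eta,\quad\frac{a_\alpha\|b\|}\omega\to A_\alpha,\quad\frac{b_\alpha\|a\|}\omega\to B_\alpha,\quad\frac{\varepsilon\omega}{\|a\|\|b\|}\to\mu\in[0,1],\quad\frac1{\|a\|}\to a_0,\quad\frac1{\|b\|}\to b_0 .$$
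We may also assume that $\mathbf a/\|a\|$ and $\mathbf b/\|b\|$ converge, residue by residue, to nonzero rational functions $\bar{\mathbf a}$ and $\bar{\mathbf b}$. Some $A_\alpha$ or $B_\alpha$ has modulus one, and (12) gives $A_\alpha B_\alpha=0$.

The residue of $\bar{\mathbf a}$ at $-\kappa_\alpha$ is $\mu\kappa_\alpha A_\alpha w_\alpha$ for composite $\alpha$, and at $-\kappa_p$ it is a multiple of $e_p$. Moreover $\bar{\mathbf a}(0)=a_0\chi(s)$. The same holds for $\bar{\mathbf b}$ with $B_\alpha$ and $b_0$. Comparing poles shows that
$$F_p(z)=\frac{z+\kappa_p}z\,\bar{\mathbf a}_p(z),\qquad H_p(z)=\frac{z+\kappa_p}z\,\bar{\mathbf b}_p(z)$$
have the form (11).

Dividing the identity of Step 1 by $\omega$ and using (12), we obtain $L(\eta)=0$ and
$$\delta u_\alpha w_\alpha^\top+w_\alpha\delta v_\alpha^\top=A_\alpha w_\alpha\bar{\mathbf b}(-\kappa_\alpha)^\top+B_\alpha\bar{\mathbf a}(-\kappa_\alpha)w_\alpha^\top .$$
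The evaluations are legitimate: if $A_\alpha\neq0$, then $B_\alpha=0$ and $\bar{\mathbf b}$ has no pole at $-\kappa_\alpha$, and symmetrically. By (8) and (5), there are scalars $g_\alpha$ with
$$\eta_{\alpha,q}=\kappa_\alpha A_\alpha H_q(-\kappa_\alpha)+g_\alpha\xi_{\alpha,q},\qquad\eta^*_{\alpha,q}=\kappa_\alpha B_\alpha F_q(-\kappa_\alpha)-g_\alpha\xi_{\alpha,q}.$$

If $q$ is foreign to a composite $\alpha$, then $\xi_{\alpha,q}=0$, so one of these two numbers vanishes. If $|\alpha|\le1$, then $\eta_{\alpha,q}=0$ because $L(\eta)=0$. Lemma 5(i) therefore applies. Its first conclusion is (a). Its second conclusion gives (b) when $p=q$ and (c) when $p\ne q$. Lemma 8 yields $A=B=0$, a contradiction. This proves the claim.

*Step 3: bounding the twin.* The claim gives $b_\alpha=O(\|b\|)$ for composite $\alpha$. Hence eventually $\|b\|=\max_p|b_p|$, and
$$\chi_p(s)-m_p=\sum_\alpha b_\alpha v_{\alpha,p}=b_p+O(\varepsilon\|b\|).$$
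So $\|b\|=O(1)$. As $s$ was arbitrary, all eigenfunctions $\phi'_\alpha$ are bounded. By (4),
$$(K'-K^0)\chi_p=\sum_\alpha(\lambda_\alpha-\kappa_p)v_{\alpha,p}\,\phi'_\alpha-\kappa_pm_p=O(\varepsilon)$$
for every $p$. This means that $\theta'-\theta^0=O(\varepsilon)$. $\square$

*Proof of Theorem 2.* The set $E$ of points of $U_1$ having a distinct twin is constructible. It suffices to show that $E$ contains no nonempty Zariski-open set. Otherwise $E$ is dense in the usual topology, and we can choose a sequence as in Proposition 9 with $\theta'\ne\theta$. Write $\theta'=\theta^0+\varepsilon h'$ and pass to a subsequence with $h'\to\xi'$. Both sequences approach $\theta^0$, so their eigenvalue labels agree. Hence $G_\varepsilon(h')=G_\varepsilon(h)$, and in the limit $G_0(\xi')=G_0(\xi)$.

It follows that $\xi'_{\alpha,p}=0$ for $|\alpha|\le1$. For composite $\alpha$, the derivatives in direction $\xi'$ are $\delta v_\alpha=\sigma_\alpha w_\alpha$ and $\delta u_\alpha=\sigma_\alpha^{-1}w_\alpha$ for some $\sigma_\alpha\ne0$. Thus $\xi'_{\alpha,p}=\sigma_\alpha\xi_{\alpha,p}$ is diagonal, and Lemma 5(ii) gives $\sigma_\alpha=\pm1$.

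We next remove the signs. By Lemma 6, $dG_\varepsilon(h)$ and $dG_\varepsilon(h')$ have the same image. Their limits $dG_0(\xi)$ and $dG_0(\xi')$ are injective, so they too have the same image. By (9) and (8), for every $\eta$ there are $\eta'$ and scalars $g_\alpha$ such that $L(\eta')=L(\eta)$ and
$$\eta'_{\alpha,p}=\sigma_\alpha\eta_{\alpha,p}+g_\alpha\xi_{\alpha,p},\qquad\eta'^{\,*}_{\alpha,p}=\sigma_\alpha\eta^*_{\alpha,p}-g_\alpha\xi_{\alpha,p}\qquad(|\alpha|\ge2).\tag{13}$$

Suppose that $\gamma$ is a smallest composite pattern with $\sigma_\gamma=-1$, and pick distinct $p_1,p_2\in\gamma$. Let $\eta_{\gamma-p_1,p_1}=1$ and $\eta_{\gamma-p_2,p_2}=-1$, with all other coordinates zero. Summing the first equation of (6) over $p$ gives $\rho=0$. The only nonzero entries of $J$ are then $J_{\gamma,p_1}=1$ and $J_{\gamma,p_2}=-1$.

Take $p\in\gamma$, put $\beta=\gamma-p$, and let $o$ lie in the node of $p$. By (6), $2J_{\beta+o,o}=\eta_{\beta,o}-\eta^*_{\beta,o}$. This quantity is the same for $\eta'$ as for $\eta$. If $|\beta|=1$, this follows from $L(\eta')=L(\eta)$. Otherwise it follows from (13), since $\sigma_\beta=1$ and $\xi_{\beta,o}=0$. Equation (7) with $q=p$ now gives
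$$\eta'_{\gamma,p}-\eta'^{\,*}_{\gamma,p}=\eta_{\gamma,p}-\eta^*_{\gamma,p}=Q_{ppp}J_{\gamma,p}.$$
Comparing with (13) and $\sigma_\gamma=-1$, we find $Q_{ppp}J_{\gamma,p}=g_\gamma\xi_{\gamma,p}$ for all $p\in\gamma$. By (3), this puts $\xi_{\gamma,p_1}/\xi_{\gamma,p_2}$ in $\mathbb F_0$, which is impossible.

Hence $\xi'=\xi$. Since $dG_0(\xi)$ is injective, $G_\varepsilon$ is injective on a fixed neighborhood of $\xi$ for all small $\varepsilon$. So eventually $h'=h$, contradicting $\theta'\ne\theta$. $\square$

**Removing aliasing**

Sampling determines each eigenvalue only modulo $\mathbf i\Omega$, where $\Omega$ is the angular sampling frequency. The absence of simultaneous jumps removes this ambiguity. For $p,q$ in different nodes, (2) and stationarity give
$$(M_1+M_1^\top)_{pq}=\langle1,K(\chi_p\chi_q)\rangle_\pi=0.\tag{14}$$
The following lemma is proved in the supplementary information.

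**Lemma 10.** *Let $k\in\mathbb Z^{N-1}$ be nonzero. Consider the $\theta\in U$ such that, for some labeling, $\sum_\alpha k_\alpha(R_\alpha+R_\alpha^\top)_{pq}=0$ for all $p,q$ in different nodes. These $\theta$ lie in a proper algebraic subset of $\mathbb C^d$.*

*Proof of Theorem 1.* Take a positive $\theta\in W$ outside the countably many sets of Lemma 10. We may also assume that $e^{-\Delta K}$ has $N$ distinct eigenvalues. Indeed, for each integer $j\neq0$, the product of $\lambda-\tilde\lambda-\mathbf i\Omega j$ over all pairs of eigenvalues of $K$ is a polynomial in $\theta$ that is nonzero at $\theta^0$. We have discarded only a null set.

Let $\theta'$ be as in the statement. The functions centered under its stationary law form a $K'$-invariant space $V'$ of dimension $N-1$. The sequences $M(l\Delta)$ and $M'(l\Delta)$ each satisfy a scalar linear recurrence of order $N-1$. They agree at $2N-2$ consecutive initial indices, and hence for all $l\ge0$.

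Their common generating function has $N-1$ distinct poles. So $K'$ has simple nonzero eigenvalues $\lambda_\alpha+\mathbf i\Omega k_\alpha$ on $V'$, with integers $k_\alpha$ and the same residues $R_\alpha$. Subtracting the identities (14) of the two networks gives $\sum_\alpha k_\alpha(R_\alpha+R_\alpha^\top)_{pq}=0$ for all $p,q$ in different nodes. By the choice of $\theta$, $k=0$. Thus $\theta'\in U_0$ and $\Phi(\theta')=\Phi(\theta)$, and Theorem 2 gives $\theta'=\theta$. $\square$

## 4 Examples

**Binary networks**

For binary nodes the KCSD reduces to the classical cross-spectrum [6]. The model consists of all single-flip dynamics, including Glauber dynamics [10], with arbitrary asymmetric and many-body interactions. By Theorem 1, for almost every choice of the $n2^n$ rates, the means and the spectral matrix determine every interaction coefficient, polyspectrum and transfer entropy. Lemma 5 shows where this information lies. A weak diagonal interaction among the nodes of a pattern $\alpha$ adds a relaxation mode with rate near $\kappa_\alpha$ and residue near $\varepsilon^2w_\alpha w_\alpha^\top$. These residues are small, so the inversion can be poorly conditioned.

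**A coupling in the exceptional set**

Let $X_1,X_2\in\{-1,1\}$. Let $X_2$ flip at rate $1$ and $X_1$ at rate $2+cX_2$, with $0<|c|<2$. The means vanish, and the symmetry $x_1\mapsto-x_1$ makes all cross-covariances vanish. The series are therefore pairwise independent, although $X_2$ drives $X_1$. The map $x_2\mapsto-x_2$ replaces $c$ by $-c$ and preserves the autocovariances. Two distinct networks thus share all their means and KCSDs, so "almost every" cannot be replaced by "every".

**Simultaneous jumps**

Suppose that any two nodes may also jump together, at arbitrary state-dependent rates. The model then has $N(r+r_2)$ parameters, where $r_2=\sum_{i<j}(N_i-1)(N_j-1)$. Decomposition (4) still holds generically, and $\Gamma$ takes values in a manifold of dimension $r+2r(N-1)<2Nr$. Assume $r_2\ge r$, as holds for three or more binary nodes. By the constant rank theorem, almost every such model then lies on a continuum of models with the same means and KCSDs.

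**Number of lags**

The means and the lags $0,\dots,l$ provide at most $r+(l+1)r^2$ numbers. By the same dimension argument, generic identification of $Nr$ rates requires $l+1\ge(N-1)/r$. The number of lags in Theorem 1 is therefore optimal up to a factor $2r$.

## 5 Conclusion

For almost every fully observed finite-state network without simultaneous jumps, the mean elements and KCSD operators determine the entire dynamics within that class. In this setting, the comparison of couplings proposed in [4] rests on a complete description of the system, once means and auto-spectra are included. The theorem does not settle uniqueness for networks with a prescribed sparse graph, with hidden nodes, or with synchronous updates in discrete time. It also gives no bound on the conditioning or the computational cost of the inversion.

# Supplementary information

## Proof of Corollary 3

Take $\theta$ as in the proof of Theorem 1. The $e^{-\Delta\lambda_\alpha}$ are distinct and $d\Gamma(\theta)$ is injective, so the confluent Vandermonde determinant shows that $dD(\theta)$ is injective. Together with Theorem 1 and compactness, this gives $c>0$ such that $\|D(\theta')-D(\theta)\|\ge c\|\theta'-\theta\|$ on $\Theta$. Hence
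$$c\,\|\hat\theta_T-\theta\|\le2\,\|\hat D_T-D(\theta)\|.$$
The sampled chain is finite, irreducible and aperiodic. By the ergodic theorem and the central limit theorem for such chains, the right side tends to zero almost surely and is $O_P(T^{-1/2})$. $\square$

## Proof of Lemma 4

By (4),
$$(K-\kappa_p)\chi_p=\sum_\alpha(\lambda_\alpha-\kappa_p)v_{\alpha,p}\,\phi_\alpha-\kappa_pm_p .$$
All coefficients on the right vanish at $\theta^0$. Differentiating gives the formulas for $\delta m$, $\delta\lambda$ and $\delta v$. The same argument for $K^*$ gives $\delta u$.

Put $J_{\gamma,p}=\delta\langle\chi_{\gamma-p},K\chi_p\rangle_\pi=\eta_{\gamma-p,p}+\kappa_p\rho_\gamma$. By (2),
$$\sum_{p\in\gamma}\langle\chi_{\gamma-p},K\chi_p\rangle_\pi=\langle1,K\chi_\gamma\rangle_\pi=0,$$
so $\sum_pJ_{\gamma,p}=0$.

Let $f,g$ depend only on node $i$, and let $\zeta$ not depend on node $i$. Summing over the moves $x\to x'$ of node $i$, and using stationarity in the second line,
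$$\begin{aligned}\langle\zeta f,Kg\rangle_\pi&=\sum\pi(x)\theta_i(x'_i|x)\,\zeta(x)\,f(x)\big(g(x)-g(x')\big),\\ \langle\zeta g,K^*f\rangle_\pi&=\sum\pi(x)\theta_i(x'_i|x)\,\zeta(x)\,g(x')\big(f(x')-f(x)\big).\end{aligned}$$
Subtracting gives the exact identity
$$\langle\zeta f,Kg\rangle_\pi-\langle\zeta g,K^*f\rangle_\pi=\langle\zeta,K(fg)\rangle_\pi .$$
Differentiate it at $\theta^0$, where $K^*=K=K^0$. The choice $(\zeta,f,g)=(\chi_{\gamma-p},\chi_p,1)$ gives the second equation of (6). The choice $(\chi_\beta,\chi_p,\chi_q)$ gives (7), because $\chi_p\chi_q$ equals $\sum_oQ_{pqo}\chi_o$ plus a constant. $\square$

## Proof of Lemma 7

The values at $z=0$ follow from (4). Let $\Pi=\operatorname{diag}(\pi)$ and $\Lambda=\Pi K$, so that $K^*=\Pi^{-1}\Lambda^\top$. With $\mathbf 1_s$ the indicator vector of $s$, put $\Pi_\tau=\Pi+\tau\mathbf 1_s\mathbf 1_s^\top$.

The operator $\Pi_\tau^{-1}\Lambda$ is obtained from $K$ by rescaling the rates out of $s$, so it has the form (1). Its stationary vector is $(\pi+\tau\mathbf 1_s)/(1+\tau)$, which gives $\dot m$. View $\chi$ as an $N\times r$ matrix. Along this curve,
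$$(1+\tau)\sum_\alpha\frac{\lambda_\alpha R_\alpha}{z+\lambda_\alpha}=\chi^\top\Pi_\tau(z\Pi_\tau+\Lambda)^{-1}\Lambda\chi .$$
The derivative of the right side at $\tau=0$ is
$$\chi^\top\Lambda(z\Pi+\Lambda)^{-1}\mathbf 1_s\,\mathbf 1_s^\top(z\Pi+\Lambda)^{-1}\Lambda\chi=\mathbf a(z)\mathbf b(z)^\top .$$
The derivative of the left side is
$$\sum_\alpha\Big[\frac{\lambda_\alpha R_\alpha+\dot\lambda_\alpha R_\alpha+\lambda_\alpha\dot R_\alpha}{z+\lambda_\alpha}-\frac{\lambda_\alpha\dot\lambda_\alpha R_\alpha}{(z+\lambda_\alpha)^2}\Big].$$
Comparing double poles gives $\dot\lambda_\alpha$, since $R_\alpha\ne0$. Comparing residues then gives $\dot R_\alpha$. $\square$

## Proof of Lemma 8

Let $\mathcal A=\{\alpha:A_\alpha\ne0\}$ and $\mathcal B=\{\alpha:B_\alpha\ne0\}$. These sets are disjoint. Suppose that their union is nonempty. The hypotheses are symmetric under exchanging $(a_0,A,F)$ with $(b_0,B,H)$.

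Call $\xi_{\alpha,p}/\xi_{\alpha,p'}$, with $p,p'\in\alpha$, an *inner ratio* of $\alpha$. Each composite $\alpha$ contributes $|\alpha|-1$ such ratios, and together these are algebraically independent over $\mathbb F_0$. Let $\mathbb D$ be the field they generate over $\mathbb F_0$. A ratio of nonzero entries of $\xi$ from two different patterns is transcendental over $\mathbb D$.

If $\mu=0$, then $a_0b_0\ne0$. By (b) and (3), the inner ratios of any $\alpha\in\mathcal A\cup\mathcal B$ then lie in $\mathbb F_0$, which is impossible. So $\mu\ne0$, and $H_p$ has a pole at $-\kappa_\beta$ exactly when $p\in\beta\in\mathcal B$.

*Step 1: each pattern imposes a condition.* For $\alpha\in\mathcal A$, let $n(\alpha)$ be the number of $p\in P$ with $H_p\not\equiv0$ and $H_p(-\kappa_\alpha)=0$. Let $\mathcal A_1$ be the set of $\alpha\in\mathcal A$ for which $(H_p(-\kappa_\alpha))_{p\in\alpha}\ne0$. Put
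$$c(\alpha)=n(\alpha)+(|\alpha|-1)\mathbf 1_{\alpha\in\mathcal A_1},$$
and define $c$ on $\mathcal B$ symmetrically.

We show that $c(\alpha)\ge1$. Otherwise $H_p\equiv0$ for every $p\in\alpha$, so no member of $\mathcal B$ meets $\alpha$. Every $\alpha'$ paired with $\alpha$ in (c) meets $\alpha$, so $B_{\alpha'}=0$. Then (a) and (c) show that the whole vector $H(-\kappa_\alpha)$ vanishes. As $H\not\equiv0$, this gives $n(\alpha)\ge1$, a contradiction.

*Step 2: counting.* The function $H$ depends $\mathbb F_0$-linearly on a nonzero coefficient vector. Its entries are the nonzero numbers $\mu B_\beta\xi_{\beta,p}$ for $p\in\beta\in\mathcal B$, together with $b_0$ if $b_0\ne0$. Let $\mathbb F_H$ be the field generated over $\mathbb F_0$ by the ratios of these entries.

The zeros counted by $\sum_{\alpha\in\mathcal A}n(\alpha)$ impose linear equations over $\mathbb F_0$ on this vector. These equations are independent. To see this, fix $p$ with $H_p\not\equiv0$, and suppose that $p$ belongs to $j$ members of $\mathcal B$. Then $H_p$ has at most $j+1$ simple poles and vanishes at infinity, so it has at most $j$ finite zeros. In the $j$ variables $\mu B_\beta\xi_{\beta,p}$, the corresponding equations have the Cauchy matrix $(1/(\kappa_\beta-\kappa_\alpha))$, which has full row rank. Different $p$ use disjoint sets of these variables. Therefore
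$$\operatorname{trdeg}(\mathbb F_H/\mathbb F_0)\le\sum_{\beta\in\mathcal B}|\beta|-\mathbf 1_{b_0=0}-\sum_{\alpha\in\mathcal A}n(\alpha).$$

The field $\mathbb F_H$ contains the inner ratios of every $\beta\in\mathcal B$. By (b), it also contains those of every $\alpha\in\mathcal A_1$. Let $\mathbb D_H\subset\mathbb D$ be the field that these ratios generate over $\mathbb F_0$. Subtracting its transcendence degree gives
$$0\le\operatorname{trdeg}(\mathbb F_H/\mathbb D_H)\le|\mathcal B|-\mathbf 1_{b_0=0}-\sum_{\alpha\in\mathcal A}c(\alpha).$$
Symmetrically,
$$0\le\operatorname{trdeg}(\mathbb F_F/\mathbb D_F)\le|\mathcal A|-\mathbf 1_{a_0=0}-\sum_{\beta\in\mathcal B}c(\beta).$$
Add the two inequalities and use Step 1. It follows that $a_0b_0\ne0$, that $c\equiv1$, that $|\mathcal A|=|\mathcal B|\ge1$, and that all elements of $\mathbb F_F$ and $\mathbb F_H$ are algebraic over $\mathbb D$.

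*Step 3: the equality case.* Since $b_0\ne0$, condition (3) shows that no $H_p$ vanishes identically. Take $\alpha\in\mathcal A$. If $\alpha\notin\mathcal A_1$, then $n(\alpha)\ge|\alpha|\ge2$, which contradicts $c(\alpha)=1$. So $\alpha\in\mathcal A_1$, $|\alpha|=2$, and no component of $H(-\kappa_\alpha)$ vanishes. By (a), no feature is foreign to $\alpha$, so there are only two nodes.

Since $\mathcal B$ contains a different composite pattern, there is a feature $q\notin\alpha$. Write $\alpha=\{o,p\}$ with $p$ in the node of $q$, and put $\alpha'=\{o,q\}$. Both sides of (c) are nonzero, and rearranging gives
$$\frac{\xi_{\alpha,o}}{\xi_{\alpha',o}}=\frac{\kappa_\alpha}{\kappa_{\alpha'}}\cdot\frac{\mu A_\alpha\xi_{\alpha,o}}{F_p(-\kappa_{\alpha'})}\cdot\frac{H_q(-\kappa_\alpha)}{\mu B_{\alpha'}\xi_{\alpha',o}} .$$
The second factor lies in $\mathbb F_F$ and the third in $\mathbb F_H$. The right side is thus algebraic over $\mathbb D$, whereas the left side is transcendental. This contradiction completes the proof. $\square$

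## Proof of Lemma 10

The set in question is constructible, since $R_\alpha$ is a rational function of $(\theta,\lambda_\alpha)$. Suppose that it contains a nonempty Zariski-open set. Up to a null set, a small ball around $\theta^0$ is then covered by finitely many analytic sets, one for each labeling. One of them has positive measure and so is the whole ball. After relabeling $k$ by patterns, we have
$$\sum_\alpha k_\alpha(R_\alpha+R_\alpha^\top)_{pq}\equiv0\quad\text{near }\theta^0$$
for all $p,q$ in different nodes.

At first order only $\alpha=p$ and $\alpha=q$ contribute. By (5) and (6), the derivative is
$$k_p(\delta u_{p,q}+\delta v_{p,q})+k_q(\delta u_{q,p}+\delta v_{q,p})=\frac{2\rho_{\{p,q\}}\,(k_q\kappa_p-k_p\kappa_q)}{\kappa_p-\kappa_q}.$$
Here $\rho_{\{p,q\}}=-(\eta_{p,q}+\eta_{q,p})/(\kappa_p+\kappa_q)$ can be made nonzero. Rational independence of the $\kappa_p$ gives $k_p=k_q=0$. Since $n\ge2$, this holds for every feature.

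Along $\theta^0+\varepsilon\xi$, the sum now equals
$$2\varepsilon^2\sum_{\alpha\supset\{p,q\}}k_\alpha w_{\alpha,p}w_{\alpha,q}+O(\varepsilon^3).$$
Algebraic independence of the entries of $\xi$ gives $k_\alpha=0$ for every composite $\alpha$. Hence $k=0$, a contradiction. $\square$
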